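# A Short Proof of Robust Optimality Conditions and Duality for Smooth Programs with Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the robust multiplier and duality theorems of Jeyakumar, Li and Lee. Let the data of a nonlinear program be continuously differentiable, and let each constraint be concave in a parameter ranging over a convex compact set. Then every robust local minimizer satisfies a Fritz John condition with one parameter value per constraint. Under an extended Mangasarian-Fromovitz constraint qualification it satisfies the corresponding KKT condition, and robust strong duality follows if the resulting Lagrangian is convex. The proof selects, among the normalized Lagrangians satisfying complementary slackness, one with the shortest gradient, and shows that this gradient is zero. It uses only compactness, the mean value theorem and Fermat's rule. A supplementary argument replaces concavity in the parameter by quasi-concavity.

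**Key words.** Robust optimization, Fritz John and KKT conditions, robust duality, elementary proof.

**AMS subject classification.** 90C26, 90C34, 90C46

## 1 Introduction

Let $X_0\subseteq\mathbb{R}^n$ be open, let $f$ and $g_1,\dots,g_m$ be continuously differentiable, and consider

$$\text{(UP)}\quad \inf_{x\in X_0}\{f(x): g_i(x,v_i)\le 0,\ i=1,\dots,m\},$$

where all that is known about $v_i$ is that it lies in a nonempty convex compact set $\mathcal V_i\subseteq\mathbb{R}^q$. Guarding against every value of the parameters leads to the *robust counterpart*

$$\text{(RP)}\quad \inf_{x\in X_0}\{f(x): g_i(x,v_i)\le 0\ \ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\}.$$

Choosing the parameters most favourably in the Lagrangian dual leads instead to the *optimistic counterpart*

$$\text{(ODP)}\quad \sup_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in X_0}\Big\{f(x)+\sum_{i=1}^m\lambda_i g_i(x,v_i)\Big\}.$$

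*Robust strong duality* means that the two values agree and that the supremum is attained. For convex programs it was studied by Beck and Ben-Tal [1]; see also [9, 13].

Jeyakumar, Li and Lee [10] treated non-convex programs in two stages. First, if the constraints are concave in the parameters and a constraint qualification holds, a robust local minimizer satisfies a KKT condition with a single $v_i$ for each constraint [10, Theorem 3.1]. Second, this condition gives robust strong duality when its Lagrangian is convex [10, Theorem 4.1]. The second stage is a brief saddle point argument, and the difficulty lies in the first. Its proof in [10] combines Danskin's theorem [3] with a robust theorem of the alternative, which in turn rests on convex separation and a subdifferential formula for suprema.

Among related results, John's theorem [11] covers compact families of constraints, but may use several parameter values for one constraint. Lee and Son [12] extended the first stage to nonsmooth data by means of generalized gradients. Guo, Ye and Zhang [6] used variational analysis to obtain minimax optimality conditions involving a single maximizer. For finitely many constraints without uncertainty, there is an elementary proof based on a Farkas-type lemma [2].

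Our aim is to prove both stages, with no added hypothesis, from elementary calculus. The simplification is in the first stage. We minimize the norm of the Lagrangian gradient over multipliers and parameters together, and one comparison shows that the minimum is zero. The proof needs no auxiliary lemma, and no maximum function, convex hull or theorem of the alternative appears in it.

The ingredients are classical. A shortest vector is used in the usual proof of the separation theorem and in steepest descent for minimax problems [4]. Our subsequence argument is of the kind used to prove Danskin's theorem. Averaging parameters with the multipliers as weights is the perspective device of robust convex optimization [8, 13], and it makes the Lagrangians a concavelike family in the sense of Fan [5]. That concavity controls the gradients of the active constraints was already observed in [10]. The contribution here is to combine these ideas in one extremal argument.

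Notation is fixed in Section 2. Section 3 proves the multiplier theorem, and Section 4 deduces the duality theorems. Section 5, on which nothing else depends, relaxes concavity to quasi-concavity.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\nabla_1 g_i$ for the gradient of $g_i$ in $x$. The only regularity we need is that $f$ is continuously differentiable on $X_0$ and that $g_i$ and $\nabla_1 g_i$ are continuous on $X_0\times\mathcal V_i$. Convexity of a differentiable function $h$ on $X_0$ is used only through the inequality $h(x)\ge h(y)+\nabla h(y)^T(x-y)$. *Fermat's rule* is the fact that the gradient vanishes at a minimizer over an open set.

Let $F$ be the feasible set of (RP). A *robust local (global) minimizer* of (UP) is a local (global) minimizer of $f$ on $F$. For $x^*\in F$, put
$$\mathcal V_i^0=\{v_i\in\mathcal V_i: g_i(x^*,v_i)=0\}.$$
The extended Mangasarian-Fromovitz constraint qualification of [10] at $x^*$ reads

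$$\text{(EMFCQ)}\quad \exists\, d\in\mathbb{R}^n:\quad \nabla_1 g_i(x^*,v_i)^Td<0\quad\text{for all } v_i\in\mathcal V_i^0,\ i=1,\dots,m.$$

## 3 Robust Optimality Conditions

The following statement is [10, Theorem 3.1].

**Theorem 3.1. (Robust Fritz John and KKT conditions)** *Let $x^*$ be a robust local minimizer of (UP), and let $g_i(x,\cdot)$ be concave on $\mathcal V_i$ for all $x\in X_0$ and $i=1,\dots,m$. Then there are $\lambda_0,\dots,\lambda_m\ge0$ with sum $1$ and $v_i\in\mathcal V_i$ such that*

$$\lambda_0\nabla f(x^*)+\sum_{i=1}^m\lambda_i\nabla_1 g_i(x^*,v_i)=0,\qquad \lambda_i g_i(x^*,v_i)=0,\ \ i=1,\dots,m. \tag{3.1}$$

*If (EMFCQ) holds at $x^*$, then there are $\bar\lambda_i\ge0$ and $\bar v_i\in\mathcal V_i$ such that*

$$\nabla f(x^*)+\sum_{i=1}^m\bar\lambda_i\nabla_1 g_i(x^*,\bar v_i)=0,\qquad \bar\lambda_i g_i(x^*,\bar v_i)=0,\ \ i=1,\dots,m. \tag{3.2}$$

*Proof.* Put $\mathcal V_0=\{0\}$ and $g_0(x,0)=f(x)-f(x^*)$. Let $W$ be the compact set of all $w=(\lambda_i,v_i)_{i=0}^m$ with $\lambda_i\ge0$, $\sum_{i=0}^m\lambda_i=1$ and $v_i\in\mathcal V_i$, and define

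$$L_w(x)=\sum_{i=0}^m\lambda_i g_i(x,v_i).$$

Every term of $L_w(x^*)$ is nonpositive. Call $w$ *active* if $L_w(x^*)=0$, that is, if every term vanishes. The active elements form a compact set, which contains those with $\lambda_0=1$. So we may choose an active $w$ for which $p=\nabla L_w(x^*)$ has least norm. To prove (3.1), it suffices to show that $p=0$.

[**Moving against $p$**] Let $x_k=x^*-p/k$. For large $k$, the segment $[x^*,x_k]$ lies in $X_0$, and either $x_k\notin F$ or $f(x_k)\ge f(x^*)$. Putting all the weight on a violated constraint in the first case, and on $g_0$ in the second, we get $w_k\in W$ with

$$L_{w_k}(x_k)\ge0\ge L_{w_k}(x^*).$$

By the mean value theorem, $p^T\nabla L_{w_k}(\xi_k)\le0$ for some $\xi_k\in[x^*,x_k]$. Let $w'=(\lambda_i',v_i')_{i=0}^m$ be a cluster point of $(w_k)$. By continuity, $w'$ is active and $p'=\nabla L_{w'}(x^*)$ satisfies $p^Tp'\le0$.

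[**Averaging**] For $0<s<1$, define $w^s\in W$ by

$$\lambda_i^s=(1-s)\lambda_i+s\lambda_i',\qquad v_i^s=\frac{(1-s)\lambda_iv_i+s\lambda_i'v_i'}{\lambda_i^s},$$

with $v_i^s=v_i$ if $\lambda_i^s=0$. Concavity of each $g_i(x,\cdot)$ gives

$$D:=L_{w^s}-(1-s)L_w-sL_{w'}\ge0\quad\text{on }X_0,$$

while $D(x^*)=L_{w^s}(x^*)\le0$. Hence $D(x^*)=0$, and $\nabla D(x^*)=0$ by Fermat's rule. In other words, $w^s$ is active and $\nabla L_{w^s}(x^*)=p+s(p'-p)$. By the choice of $w$,

$$0\le\|p+s(p'-p)\|^2-\|p\|^2=2s\,p^T(p'-p)+s^2\|p'-p\|^2.$$

Dividing by $s$ and letting $s\downarrow0$ gives $\|p\|^2\le p^Tp'\le0$. Thus $p=0$.

[**Constraint qualification**] Let $d$ be as in (EMFCQ). Since $w$ is active, $v_i\in\mathcal V_i^0$ whenever $i\ge1$ and $\lambda_i>0$. If $\lambda_0=0$, there is such an $i$, and so
$$0=p^Td=\sum_{i=1}^m\lambda_i\nabla_1g_i(x^*,v_i)^Td<0.$$
Hence $\lambda_0>0$, and (3.2) holds with $\bar\lambda_i=\lambda_i/\lambda_0$ and $\bar v_i=v_i$. □

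**Remark 3.1.** One could also quote John's theorem [11] and then merge the parameter values belonging to each constraint. The merging still calls for an averaging argument like the one above. In addition, that route relies on the proof of John's theorem, which normally involves compactness of a convex hull, separation and a descent argument. Minimizing over $W$ avoids the first two, and it produces one parameter value per constraint from the start.

## 4 Robust Duality

For $\lambda\in\mathbb{R}^m_+$ and $v\in\mathcal V_1\times\dots\times\mathcal V_m$, write

$$\ell_{\lambda,v}(x)=f(x)+\sum_{i=1}^m\lambda_ig_i(x,v_i).$$

The next statement is [10, Theorem 4.1]. As in [10], it follows from the standard saddle point argument.

**Theorem 4.1. (Robust strong duality)** *Let $x^*\in F$ satisfy (3.2) with $\bar\lambda_i\ge0$ and $\bar v_i\in\mathcal V_i$, and let $\ell_{\bar\lambda,\bar v}$ be convex on $X_0$. Then $x^*$ is a robust global minimizer of (UP), and*

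$$\inf_{x\in F}f(x)=\max_{v_i\in\mathcal V_i,\ \lambda_i\ge0}\ \inf_{x\in X_0}\ell_{\lambda,v}(x). \tag{4.1}$$

*Proof.* By (3.2), $x^*$ is a stationary point, and hence a minimizer, of the convex function $\ell_{\bar\lambda,\bar v}$. Since $\ell_{\lambda,v}\le f$ on $F$ for all $(\lambda,v)$,

$$f(x^*)=\ell_{\bar\lambda,\bar v}(x^*)=\inf_{X_0}\ell_{\bar\lambda,\bar v}\le\sup_{\lambda,v}\,\inf_{X_0}\ell_{\lambda,v}\le\inf_Ff\le f(x^*).$$

So equality holds throughout. □

The following example shows why averaging is needed.

**Example 4.1.** *Let $X_0=\mathbb{R}^2$, $f(x)=x_1+2x_2^2$, $g_1(x,v)=vx_2-x_1-x_2^2$ and $\mathcal V_1=[-1,1]$. The set $F=\{x:x_1\ge|x_2|-x_2^2\}$ is not convex. On it, $f(x)\ge|x_2|+x_2^2$, so $x^*=0$ is a robust global minimizer. Condition (EMFCQ) holds with $d=(1,0)$.*

*Whenever $x_2\ne0$, the worst parameter value is $1$ or $-1$. Yet (3.2) reads $(1,0)+\bar\lambda(-1,\bar v)=(0,0)$, which forces $\bar\lambda=1$ and the intermediate value $\bar v=0$. The Lagrangian $\ell_{1,0}(x)=x_2^2$ is convex, and both sides of (4.1) equal $0$.*

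The Wolfe-type duality results [10, Corollary 4.1 and Theorem 6.1] follow together. Their hypothesis is a form of Hanson's invexity [7]: there is a map $\alpha:X_0\times X_0\to\mathbb{R}^n$ such that, for all $x,y\in X_0$, all $i$ and all $v_i\in\mathcal V_i$,

$$\begin{aligned} f(x)-f(y)&\ge\nabla f(y)^T\alpha(x,y),\\ g_i(x,v_i)-g_i(y,v_i)&\ge\nabla_1g_i(y,v_i)^T\alpha(x,y).\end{aligned}\tag{4.2}$$

If $f$ and all $g_i(\cdot,v_i)$ are convex, this holds with $\alpha(x,y)=x-y$. The condition displayed in [10, Section 6] has $x^*$ in place of some occurrences of $y$; (4.2) is the form used in the proof given there.

**Corollary 4.1. (Wolfe-type robust duality)** *Assume the hypotheses of Theorem 3.1, including (EMFCQ), and assume (4.2). Then $x^*$ is a robust global minimizer of (UP), (4.1) holds, and*

$$\inf_{x\in F}f(x)=\max\{\ell_{\lambda,v}(y):\ y\in X_0,\ \lambda_i\ge0,\ v_i\in\mathcal V_i,\ \nabla\ell_{\lambda,v}(y)=0\}.$$

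*Proof.* By (4.2), $\ell_{\lambda,v}(x)-\ell_{\lambda,v}(y)\ge\nabla\ell_{\lambda,v}(y)^T\alpha(x,y)$. So every stationary point of $\ell_{\lambda,v}$ is a minimizer, and the proof of Theorem 4.1 applies to the pair $(\bar\lambda,\bar v)$ given by Theorem 3.1. Moreover, $\nabla\ell_{\lambda,v}(y)=0$ implies $\ell_{\lambda,v}(y)\le\ell_{\lambda,v}(x^*)\le f(x^*)$, with equality at $(x^*,\bar\lambda,\bar v)$. □

## 5 Robust Duality under Weakened Concavity

A function $h$ on a convex set is *quasi-concave* if $h(z)\ge\min\{h(u),h(u')\}$ whenever $z\in[u,u']$. This allows, for instance, any monotone dependence on a scalar parameter.

**Theorem 5.1. (Quasi-concave uncertainty)** *Theorem 3.1 and Corollary 4.1 remain true if, with the other hypotheses unchanged, each $g_i(x,\cdot)$ is only quasi-concave on $\mathcal V_i$.*

*Proof.* Concavity was used only to construct an active $w^s$ with $\nabla L_{w^s}(x^*)=(1-s)p+sp'$. We give another construction. Write $a_i(u)=\nabla_1g_i(x^*,u)$ for $i=0,\dots,m$, and put $\mathcal V_0^0=\{0\}$.

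[**Convexity of $a_i(\mathcal V_i^0)$**] Let $u,u'\in\mathcal V_i^0$ and $z\in[u,u']$. Then

$$g_i(x,z)\ge\min\{g_i(x,u),g_i(x,u')\}\quad\text{for all }x\in X_0.$$

Taking $x=x^*$ shows that $z\in\mathcal V_i^0$. Taking $x=x^*+td$, dividing by $t$ and letting $t\downarrow0$ gives

$$a_i(z)^Td\ge\min\{a_i(u)^Td,\ a_i(u')^Td\}\quad\text{for all }d\in\mathbb{R}^n.$$

Let $c$ be the point of the segment $S=[a_i(u),a_i(u')]$ nearest to $a_i(z)$, and take $d=c-a_i(z)$. Then $y^Td\ge c^Td$ for all $y\in S$. Hence $a_i(z)^Td\ge c^Td$, that is, $\|d\|^2\le0$, and so $a_i(z)\in S$. The continuous map $a_i$ therefore sends $[u,u']$ into $S$. It attains both endpoints, so it attains every point of $S$. Thus $a_i(\mathcal V_i^0)$ is convex.

[**Construction of $w^s$**] Keep $\lambda_i^s=(1-s)\lambda_i+s\lambda_i'$. If $\lambda_i$ and $\lambda_i'$ are both positive, then $v_i,v_i'\in\mathcal V_i^0$, and the first step gives $v_i^s\in\mathcal V_i^0$ with

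$$\lambda_i^sa_i(v_i^s)=(1-s)\lambda_ia_i(v_i)+s\lambda_i'a_i(v_i').$$

The same identity holds with $v_i^s=v_i$ if $\lambda_i'=0$, and with $v_i^s=v_i'$ if $\lambda_i=0<\lambda_i'$. In every case $\lambda_i^sg_i(x^*,v_i^s)=0$, so $w^s$ is active. Summing over $i$ gives the required gradient. □
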